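# Sharp Risk Bounds for Data Averaging over Axis-Parallel Partitions

Claude

*Autonomous unpublished manuscript*

## Abstract

Data averaging fits a linear model with $N$ observations and $p$ covariates from a few group means. The estimator of Wang et al. [2023] takes its groups from $2p$ axis-parallel boxes. For standard normal covariates, it improves on the mean squared error of uniform sampling at the same cost by a factor of about $2\log p$. We determine the best factor over all partitions into $n$ boxes, including partitions that depend on the observed covariates and are not generated by a tree.

Suppose the covariates are i.i.d., standardized, continuous and sub-Gaussian, with a slowly varying tail quantile function $Q$. Let $p\to\infty$ with $p<n\le e^{o(\sqrt p)}$ and $N\gg np^2\log^2N$. The best factor is asymptotic to $Q(1/p)^2+\rho\log(n/p)$ if this quantity diverges, and is bounded if this quantity is bounded. Here $\rho$ is a scalar quantization constant. Hence for bounded covariates, no partition into $O(p)$ boxes improves the rate of uniform sampling. For symmetric unbounded covariates, the estimator of Wang et al. is optimal among such partitions, including its constant.

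The lower bound rests on a new inequality for disjoint boxes in a product space. We also prove two results in the large-sample limit. One covers independent continuous covariates with only finite variances. The other gives, for bounded i.i.d. covariates, the optimal order for trees whose cuts involve $k$ covariates each.

## 1 Introduction

Consider the linear model
$$y_i=X_i^\top\boldsymbol\beta+\varepsilon_i,\qquad X_i=(1,Z_i^\top)^\top,\quad Z_i\in\mathbb R^p,\quad i=1,\dots,N.$$
Computing the least square estimator directly takes $O(Np^2)$ time, which is often too much when $N$ is very large. A standard remedy is to fit the model to a small sketch of the data. For sketches that ignore the data, sharp error formulas and minimax results are available [Dobriban and Liu, 2019, Epperly and Webber, 2026]. Sketches that inspect the covariates, such as the subdata selection of Wang et al. [2019], can be more accurate.

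Wang et al. [2023] proposed to sketch by averaging. Their algorithm visits the covariates in turn. At step $j$ it removes the $N/(2p)$ remaining observations with the smallest $j$th covariate and the $N/(2p)$ with the largest, and it keeps the means of these two groups. The total time is $O(Np+p^3)$. For standard normal covariates and $p^3(\log p)^4\log N=o(N)$, they showed that the mean squared error is asymptotic to
$$\frac{\sigma_\varepsilon^2p^2}{2\log(2p)N}.$$
A uniform sample of $N/p$ observations has the same cost and has error about $\sigma_\varepsilon^2p^2/N$. Their Theorems F.2 and F.3 show that, for other independent symmetric covariates, the improvement is governed by tail means. It is therefore small when the tails are light.

The groups of this algorithm come from one particular partition of $\mathbb R^p$ into boxes. Grouping by thresholds goes back to Wald [1940], and regression on group means was studied by Prais and Aitchison [1954]. We ask whether a better arrangement of boxes can remove the dependence on the tails.

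The closest earlier lower bounds known to us use entropy. Tan et al. [2022] used rate-distortion theory to bound the accuracy of averaging over axis-parallel cells in additive models. For sub-Gaussian covariates, such an argument shows that $n$ cells explain a total covariate variance of $O(\log n)$. This order is attained by a grid on $\lfloor\log_2n\rfloor$ coordinates. However, estimating $\boldsymbol\beta$ requires information about every coordinate, and the total does not show whether the information can be spread evenly.

We show that disjointness restricts this spreading. After a small fraction of the coordinates is set aside, a typical box has one unrestricted side, and its other sides together carry only about $\log(n/p)$ nats. For independent standardized covariates with continuous laws, we obtain the following results.

- With $O(p)$ boxes and arbitrary marginal laws, a list of $p$ threshold cuts is optimal up to a constant for all but a small fraction of the coefficients, in the large-sample limit (Theorem 2).
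- For i.i.d. sub-Gaussian covariates with regular tails and large $N$, we find the smallest risk over all data-dependent partitions into $n\le e^{o(\sqrt p)}$ boxes. The constant is exact whenever the improvement over uniform sampling diverges (Theorem 3).
- For bounded i.i.d. covariates, trees whose cuts involve $k$ covariates have an optimal large-sample improvement of order $\min(k,\log p)+\log(n/p)$, in the same range of $n$ (Theorem 4).

Section 2 gives the inequality for boxes and the first risk bounds. Section 3 constructs an optimal partition. Section 4 treats cuts on several covariates, and Section 5 concludes. All proofs are in the appendices.

## 2 Risk bounds for averaging over boxes

Logarithms are natural unless a base is shown. The letters $c$ and $C$ denote positive constants that may change from line to line. When the covariate law is fixed, they may depend on it.

**Assumption 1.** The vectors $Z_1,\dots,Z_N$ are independent copies of $Z=(z_1,\dots,z_p)^\top$. The coordinates of $Z$ are independent, and each has a continuous distribution function, mean $0$ and variance $1$. The errors are i.i.d. with mean $0$ and variance $\sigma_\varepsilon^2>0$, and are independent of $\mathbf Z=(Z_1,\dots,Z_N)^\top$.

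Let $\mathcal P$ be a finite partition of $\mathbb R^p$, which may depend on $\mathbf Z$. For $B\in\mathcal P$, let $N_B$ be the number of observations with $Z_i\in B$, and let $(\bar X_B,\bar y_B)$ be their mean. Let $\hat{\boldsymbol\beta}_{\mathcal P}$ be the least square estimator from these means with weights $N_B$. It is the best linear unbiased estimator based on the means, and
$$\mathrm{MSE}(\mathcal P):=\mathrm E\{\|\hat{\boldsymbol\beta}_{\mathcal P}-\boldsymbol\beta\|^2\mid\mathbf Z\}=\sigma_\varepsilon^2\operatorname{tr}\Big\{\Big(\sum_{B\in\mathcal P}N_B\bar X_B\bar X_B^\top\Big)^{-1}\Big\}.$$
The trace of the inverse of a singular matrix is taken to be $+\infty$.

A *box* is a product of $p$ intervals. Let $\mathfrak B_n$ be the set of all partitions of $\mathbb R^p$ into at most $n$ boxes, and define
$$\mathrm{MSE}_n^*=\inf_{\mathcal P\in\mathfrak B_n}\mathrm{MSE}(\mathcal P).$$
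The infimum is taken after $\mathbf Z$ is observed. The estimator of Wang et al. [2023] is $\hat{\boldsymbol\beta}_{\mathcal P_{\rm A}}$ for a data-dependent $\mathcal P_{\rm A}\in\mathfrak B_{2p}$.

Write $P$ for the law of $Z$ and $m(B)=\mathrm E(Z\mid Z\in B)$. Omitting cells of probability zero, define
$$\mathbf M=\sum_{B\in\mathcal P}P(B)m(B)m(B)^\top,\qquad I_j=\mathbf M_{jj},\qquad G(\mathcal P)=\frac{p^2}{\operatorname{tr}(\mathbf M^{-1})}.$$
For fixed $p$ and $\mathcal P$, the law of large numbers gives $N\cdot\mathrm{MSE}(\mathcal P)\to\sigma_\varepsilon^2\{1+p^2/G(\mathcal P)\}$. We call $G$ the *gain*. On this scale, uniform sampling of $N/p$ observations has gain $1$ and the full data have gain $p$.

For every nonempty set $J$ of coordinates, the bound $(\mathbf M^{-1})_{jj}\ge1/I_j$ gives
$$\operatorname{tr}(\mathbf M^{-1})\ge\sum_{j\in J}\frac1{I_j}\ge\frac{|J|^2}{\sum_{j\in J}I_j}.\tag{1}$$
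The coordinates of $Z$ remain independent given that $Z$ lies in a box. Hence for a partition into boxes and $j\ne j'$,
$$\mathbf M_{jj'}=\sum_B\mathrm E(z_jz_{j'}\mathbf 1_B)=0.$$
In this case $\sigma_\varepsilon^2/(NI_j)$ is the large-sample variance of the $j$th slope estimate.

### 2.1 An inequality for disjoint boxes

Let $P=P_1\times\dots\times P_p$ be any product probability measure. For a product set $B=B_1\times\dots\times B_p$ of positive measure, write $\ell_j(B)=P_j(B_j)$. For nonempty $J\subset\{1,\dots,p\}$, define
$$R_J(B)=\sum_{j\in J}\log\frac1{\ell_j(B)}-\max_{j\in J}\log\frac1{\ell_j(B)}.$$
This is the information carried by the sides in $J$ other than the shortest one.

**Theorem 1.** *Let $\mathcal P$ be a family of at most $n$ pairwise disjoint measurable product sets of positive measure, and let $0<s\le\min(n,p)$. There is a set $J$ with $|J|>p-s$ such that, for all $r\ge0$,*
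$$\sum_{B\in\mathcal P:\,R_J(B)\ge r}P(B)\le C\,\frac ns\,(1+r)^3e^{-r},\tag{2}$$
*where $C$ is an absolute constant. Consequently, for every $\eta>0$,*
$$\sum_{B\in\mathcal P}P(B)R_J(B)\le(1+\eta)\log\frac ns+C_\eta .\tag{3}$$

**Remark 1.** Both exclusions are needed. A grid on a few coordinates shows that some coordinates must be set aside. The partition $\mathcal P_{\rm A}$ shows that the shortest side must be left out, since its typical box has a side of probability about $1/p$.

**Remark 2.** Theorem 1 does not assume that the boxes come from a tree. This matters because general partitions can be more economical than trees, already on the Boolean cube [Kothari et al., 2015]. For a partition of that cube into $n$ subcubes, (3) says the following. Outside a set of fewer than $s$ variables, the subcube containing a uniform point fixes on average at most $(1+\eta)\log_2(n/s)+C_\eta$ variables.

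### 2.2 Partitions into $O(p)$ boxes

Define
$$V_j=\sup\Big\{\frac{\{\mathrm E(z_j\mathbf 1_{\{z_j\in A\}})\}^2}{P_j(A)}:\ 0<P_j(A)\le\frac1p\Big\}\in(0,1].$$
The supremum is unchanged if $A$ is restricted to half-lines. When the coordinates have a common law $F$, let $z\sim F$ and define
$$Q(u)=\inf\{x\ge0:\Pr(|z|>x)\le u\}.$$
We say that $Q$ is *slowly varying* if $Q(au)/Q(u)\to1$ as $u\downarrow0$ for every $a>0$. This holds for all bounded laws and for normal, exponential and lognormal tails.

**Theorem 2.** *Suppose Assumption 1 holds, $p\ge2$ and $p+1\le n\le Kp$.*

*(i) Some $\mathcal P\in\mathfrak B_{p+1}$, obtained by $p$ successive threshold cuts, satisfies $I_j\ge V_j/4$ for all $j$.*

*(ii) For every $\mathcal P\in\mathfrak B_n$ and $\epsilon\in(0,1)$, all but at most $\epsilon p$ coordinates satisfy*
$$I_j\le C\epsilon^{-1}\{K+\log(1/\epsilon)\}V_j,$$
*where $C$ is an absolute constant.*

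*(iii) If the coordinates have a common law, then $\sup_{\mathfrak B_n}G\asymp pV_1$, with constants depending only on $K$. If in addition $K$ and the law are fixed, and $Q$ is unbounded and slowly varying, then as $p\to\infty$,*
$$\sup_{\mathfrak B_n}G=(1+o(1))Q(1/p)^2 .$$

Thus the dependence on the tails is shared by all partitions into $O(p)$ boxes. The optimal gain has order $p^{2/\nu}$ for standardized $t_\nu$ covariates with $\nu>2$, order $\log p$ for normal covariates, and order $1$ for bounded covariates.

## 3 An optimal partition and its risk

We now allow $n/p$ to grow, and we let the boxes depend on the data.

**Assumption 2.** The coordinates have a common law $F$ that does not depend on $N$ or $p$. The function $Q$ is slowly varying, and for some $\kappa<\infty$ we have $\mathrm Ee^{tz}\le e^{\kappa t^2/2}$ for all real $t$.

For a finite family $\mathcal A$ of disjoint subsets of $\mathbb R$, define
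$$v(\mathcal A)=\sum_{A\in\mathcal A}F(A)\{\mathrm E(z\mid z\in A)\}^2,\qquad h(\mathcal A)=\sum_{A\in\mathcal A}F(A)\log\frac1{F(A)}.$$
Let $\rho$ be the supremum of $v(\mathcal A)/h(\mathcal A)$ over finite partitions of $\mathbb R$ into intervals with $h(\mathcal A)>0$. This is the largest variance per nat that a scalar quantizer can explain. The trade-off between $v$ and $h$ is the subject of entropy-constrained quantization; see György and Linder [2000] for the uniform law and Marco and Neuhoff [2006] for the normal law. Lemma A.1 shows that $0<\rho\le2\kappa$. Put
$$\Gamma_n=Q(1/p)^2+\rho\log(n/p).$$

Algorithm 1 collects these two terms in two stages. The first stage is a one-sided population version of the rule of Wang et al. [2023]. The second refines each box along its own set of coordinates.

**Algorithm 1: A threshold list with staggered refinements**

*Input:* the law $F$, a budget $n\ge p+1$, a depth $d\ge0$, and an interval partition $\mathcal A$ with smallest probability $\ell_*>0$.

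1. Set $q=\lfloor n/(p+1)\rfloor$.
2. For $j=1,\dots,p$, let $A_j$ be a half-line of probability $1/(p-j+2)$ with the largest absolute conditional mean. Set $D_j=\{z_j\in A_j,\ z_i\notin A_i\text{ for all }i<j\}$. Let $D_{p+1}$ be the remaining box.
3. For each $j\le p$, and for $i=j+1,\dots,\min(j+d,p)$ in turn, take every current piece of $D_j$ with probability at least $P(D_j)/(q\ell_*)$, and cut it along coordinate $i$ according to $\mathcal A$.

*Output:* all pieces of $D_1,\dots,D_p$, together with $D_{p+1}$.

Each $D_j$ has probability $1/(p+1)$. Each of its pieces has probability at least $P(D_j)/q$, so the output belongs to $\mathfrak B_n$.

**Theorem 3.** *Suppose Assumptions 1 and 2 hold. Suppose that as $N\to\infty$,*
$$p\to\infty,\qquad n\ge p+1,\qquad\log n=o(\sqrt p),\qquad\frac{np^2\log^2N}{N}\to0 .$$
*If $\Gamma_n\to\infty$, then*
$$\mathrm{MSE}^*_n=(1+o_P(1))\,\frac{\sigma_\varepsilon^2p^2}{N\{Q(1/p)^2+\rho\log(n/p)\}} .$$
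*If $\Gamma_n$ is bounded, then there are constants $c,C>0$ such that $c\le N\,\mathrm{MSE}^*_n/(\sigma_\varepsilon^2p^2)\le C$ with probability tending to $1$.*

Three examples follow. The values of $\rho$ are verified after Lemma A.2.

| Law of a standardized covariate | $\Gamma_n$, up to a factor $1+o(1)$ |
|---|---|
| Uniform | $3+\frac34\log_2(n/p)$ |
| Density proportional to $e^{-\lvert x/a\rvert^\alpha}$, $\alpha>2$ | $a^2(\log p)^{2/\alpha}+\rho\log(n/p)$ |
| Normal | $2\log n$ |

**Remark 3.** The entropy argument gives $G\le\operatorname{tr}\mathbf M\le2\kappa\log n$ for every partition into $n$ cells; see Lemma A.1. For boxes, this is sharp in the normal case. In the first two rows it is too large by an unbounded factor whenever $n=p^{1+o(1)}$.

**Corollary 1.** *Suppose Assumptions 1 and 2 hold and $F$ is symmetric. Suppose $N/(2p)$ is an integer, $p\to\infty$, $p^3\log^2N/N\to0$, and $2p\le n\le Kp$ for a fixed $K$. Then $\mathrm{MSE}(\mathcal P_{\rm A})/\mathrm{MSE}^*_n=O_P(1)$. If $F$ has unbounded support, this ratio tends to $1$ in probability.*

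## 4 Cuts that involve several covariates

For bounded covariates, Theorem 3 shows that a gain of order $\log p$ requires $p^{1+\Omega(1)}$ boxes. We now ask how complex the cuts must be for $O(p)$ groups to suffice.

Let $\mathfrak T_{n,k}$ be the set of partitions generated by binary trees with at most $n$ leaves, in which each cut is a measurable function of at most $k$ coordinates. Different cuts may use overlapping sets of coordinates.

**Theorem 4.** *Suppose Assumption 1 holds and the coordinates have a fixed common law with bounded support. Suppose $p\to\infty$, $n\ge2p+1$, $\log n=o(\sqrt p)$ and $1\le k\le p$. Then*
$$\sup_{\mathcal P\in\mathfrak T_{n,k}}G(\mathcal P)\asymp\min(k,\log p)+\log(n/p).$$

So for a tree with $O(p)$ leaves, cuts on order $\log p$ covariates are necessary and sufficient for a logarithmic gain.

**Remark 4.** The construction for the term $\min(k,\log p)$ lists $2p$ overlapping boxes and assigns each observation to the first box that contains it. The limitation in Theorem 3 is therefore caused by the disjointness of the boxes.

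## 5 Discussion

Under the conditions of Theorem 3, the gain from axis-parallel averaging has two sources. One extreme covariate per observation contributes $Q(1/p)^2$. For symmetric laws, the estimator of Wang et al. [2023] already collects this part. Each further unit of gain asymptotically multiplies the required number of boxes by $e^{1/\rho}$.

Our lower bounds use the independence of the covariates, and correlated designs remain open. Theorems 2 and 4 concern the large-sample gain of fixed partitions, whereas Theorem 3 covers partitions chosen from the data. For bounded covariates with $n\asymp p$, we have found the order of the optimal risk but not its constant.

## A Technical lemmas

**Lemma A.1.** *Under Assumptions 1 and 2, every set $B$ with $P(B)>0$ satisfies $\|m(B)\|^2\le2\kappa\log(1/P(B))$.*

*Proof.* By Jensen's inequality, $e^{a^\top m(B)}\le\mathrm E(e^{a^\top Z}\mid B)\le e^{\kappa\|a\|^2/2}/P(B)$. Take $a=m(B)/\kappa$. □

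**Lemma A.2.** *Under Assumptions 1 and 2, for every $\eta\in(0,1)$ there is a constant $C_\eta$ with the following property. If $\mathcal A$ is a finite family of disjoint Borel sets whose union has probability $1-f$, then*
$$v(\mathcal A)\le(1+\eta)\rho\,h(\mathcal A)+C_\eta f .$$

*Proof.* First we show that $v\le\rho h$ for every finite Borel partition, using the reassignment step of Chou et al. [1989]. Let the parts have probabilities $\ell_a>0$ and conditional means $\mu_a$. Assign $x$ to the smallest index $a$ that maximizes the affine function
$$\phi_a(x)=2\mu_ax-\mu_a^2+\rho\log\ell_a .$$
This gives an interval partition, whose quantities we mark by primes. By Gibbs' inequality,
$$v-\rho h\le\mathrm E\max_a\phi_a(z)=\sum_a\ell_a'(2\mu_a\mu_a'-\mu_a^2+\rho\log\ell_a)\le v'-\rho h'\le0 .$$

Now let $A_0$ be the complement of the union of $\mathcal A$. Choose $f_0\in(0,1/4)$ with $f_0\log(1/f_0)\le\eta/2$. There are three cases.

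If $f\ge f_0$, then $v(\mathcal A)\le1\le f/f_0$.

If $f<f_0$ and every member of $\mathcal A$ has probability at most $1/2$, then $h(\mathcal A)\ge\frac34\log2>\frac12$. Adding $A_0$ to the family gives
$$v(\mathcal A)\le\rho\{h(\mathcal A)+f\log(1/f)\}\le(1+\eta)\rho\,h(\mathcal A).$$

Otherwise some $A_1\in\mathcal A$ has probability $\ell_1>1/2$. Merge $A_0$ into $A_1$ to obtain a partition $\mathcal A'$. Since $x\log(1/x)$ decreases on $[1/2,1]$, we have $v(\mathcal A')\le\rho h(\mathcal A')\le\rho h(\mathcal A)$. Put $a=\mathrm E(z\mathbf 1_{A_0\cup A_1})$ and $b=\mathrm E(z\mathbf 1_{A_0})$. Then $a^2\le\ell_1+f$ and $b^2\le f$, so
$$\frac{(a-b)^2}{\ell_1}\le(1+\eta)\Big(\frac{a^2}{\ell_1+f}+2f\Big)+2\Big(1+\frac1\eta\Big)f .$$
Hence $v(\mathcal A)\le(1+\eta)v(\mathcal A')+C_\eta f$. □

For the normal law, Lemma A.1 gives $\rho\le2$. A single cut at $x$ has $v/h\to2$ as $x\to\infty$, so $\rho=2$.

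For the uniform law, cutting an interval of probability $\ell$ in proportions $u$ and $1-u$ increases $v$ by $3\ell^3u(1-u)$. It increases $h$ by $\ell$ times the binary entropy of $u$, which is at least $4\ell u(1-u)\log2$. Thus $\rho\le3/(4\log2)$, with equality for a single cut at the median.

For $u\in(0,1)$, let $\tau(u)$ be the largest absolute conditional mean of $z$ over half-lines of probability $u$. This function is positive and nonincreasing. Put $\tau_i=\tau(2/(i+2))$ for $i\ge1$.

**Lemma A.3.** *Suppose Assumption 1 holds with a fixed common law and $Q$ is slowly varying. Then $\mathrm Ez^4<\infty$. As $p\to\infty$,*
$$\mathrm E\|Z\|_\infty^2\le(1+o(1))Q(1/p)^2,$$
*and uniformly in $L\ge0$,*
$$\sum_{i=1}^p\frac1{\tau_i^2+L}\le\frac{(1+o(1))\,p}{Q(1/p)^2+L}.$$

*Proof.* We use three standard properties of slow variation [Bingham et al., 1987, Sections 1.2 and 1.5].

- The convergence $Q(au)/Q(u)\to1$ is uniform for $a$ in compact subsets of $(0,\infty)$.
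- For each $\gamma>0$, we have $Q(u)/Q(u')\le C(u'/u)^\gamma$ for all sufficiently small $u\le u'$.
- As $u\downarrow0$, we have $\int_0^uQ^2\sim uQ(u)^2$.

The second property gives $\mathrm Ez^4=\int_0^1Q^4<\infty$. The third gives
$$\mathrm E\|Z\|_\infty^2\le Q(1/p)^2+p\,\mathrm E\{z^2-Q(1/p)^2\}_+=p\int_0^{1/p}Q^2\sim Q(1/p)^2 .$$

For $u<1/2$, one of the events $\{\pm z\ge Q(2u)\}$ has probability at least $u$, so $\tau(u)\ge Q(2u)$. Also $\tau_i\ge\tau_1>0$. Now
$$\frac{Q(1/p)^2+L}{\tau_i^2+L}\le\max\Big\{1,\frac{Q(1/p)^2}{\tau_i^2}\Big\}.$$
The right side is at most $C(p/i)^{1/2}$ for all $i\le p$. For fixed $\epsilon>0$, it is $1+o(1)$ uniformly over $\epsilon p\le i\le p$. Its sum over $i$ is therefore at most $(1+C\sqrt\epsilon+o(1))p$. Let $\epsilon\downarrow0$. □

Let $P_N$ be the empirical measure and $X=(1,Z^\top)^\top$. For a box $B$, define
$$S_B=\frac{P(X\mathbf 1_B)}{\sqrt{P(B)}},\qquad\hat S_B=\frac{P_N(X\mathbf 1_B)}{\sqrt{P_N(B)}},$$
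with $0/0=0$. For a partition, let $\mathbf S$ and $\hat{\mathbf S}$ be the matrices with these columns. Then
$$\mathbf S\mathbf S^\top=\operatorname{diag}(1,\mathbf M),\qquad\mathrm{MSE}(\mathcal P)=\frac{\sigma_\varepsilon^2}N\operatorname{tr}\{(\hat{\mathbf S}\hat{\mathbf S}^\top)^{-1}\}.\tag{A.1}$$

**Lemma A.4.** *Suppose Assumptions 1 and 2 hold and $p\log N/N\to0$. With probability tending to $1$, every box $B$ satisfies*
$$\|\hat S_B-S_B\|^2\le Cp\log^2N/N .$$

*Proof.* Consider the class of boxes and their intersections with half-spaces. It picks out at most $(2N+1)^{3p+1}$ subsets of any $2N$ points. We apply the Vapnik–Chervonenkis relative deviation inequalities [Boucheron et al., 2005, Theorem 5.1]. They show that, except with probability $8(2N+1)^{3p+1}e^{-N\delta/4}$, every set $D$ in the class satisfies
$$|P_N(D)-P(D)|\le\sqrt{\delta\max\{P_N(D),P(D)\}}.$$
Take $\delta=C_0p\log N/N$ with $C_0$ a large constant. Then with probability tending to $1$,
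$$\big|\sqrt{P_N(D)}-\sqrt{P(D)}\big|\le\sqrt\delta\quad\text{for all such }D.\tag{A.2}$$

Next, apply the sub-Gaussian tail bound together with a union bound over subsets of the sample and over a $1/2$-net of the unit sphere of size at most $5^p$. With probability tending to $1$,
$$\Big\|\sum_{i\in U}Z_i\Big\|^2\le C|U|(p+|U|\log N)\quad\text{for all }U\subset\{1,\dots,N\}.\tag{A.3}$$
We work on these two events.

Suppose first that $P(B)<4\delta$. Lemma A.1 gives $\|S_B\|^2\le C\delta\log N$. By (A.2), $P_N(B)\le9\delta$, so (A.3) gives $\|\hat S_B\|^2\le C\delta\log N$. This settles the case.

Now suppose $P(B)\ge4\delta$, so that $P_N(B)\ge P(B)/4$. Fix a unit vector $a$, and put $g=a^\top Z$ and $T=2\sqrt{\kappa\log N}$. By (A.2),
$$\int_0^T\big|(P_N-P)(B\cap\{g>t\})\big|\,\mathrm dt\le CT\sqrt{\delta P(B)} .$$
Since $P(g>T)\le N^{-2}$, we have $\mathrm E(g-T)_+\le1/N$ and $P_N(g>T)\le4\delta$. Then (A.3) gives $P_N\{(g-T)_+\}\le C\delta\sqrt{\log N}$. The same bounds hold for $-g$, and (A.2) controls the constant coordinate of $X$. Hence
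$$\|(P_N-P)(X\mathbf 1_B)\|\le C\sqrt{\delta P(B)\log N}.$$
Using (A.2) and Lemma A.1 once more,
$$\|\hat S_B-S_B\|\le C\sqrt{\delta\log N}+2\sqrt\delta\,\|\mathrm E(X\mid B)\|\le C\sqrt{\delta\log N}.\qquad\square$$

## B Proof of Theorem 1

The proof has two steps. We first remove the coordinates on which too many boxes are short, by a charging argument of the kind used for greedy covering. We then exploit disjointness by averaging over a weighted tournament.

Call the $j$th side of $B$ *short* if $\ell_j(B)\le1/2$. Let $c_J(B)$ be the number of short sides of $B$ in $J$, and put $\lambda=2n/s$.

*Step 1.* Start with $J=\{1,\dots,p\}$. As long as some $j\in J$ violates
$$\sum_{B:\ \ell_j(B)\le1/2}c_J(B)^{-2}\le\lambda,\tag{B.1}$$
charge $c_J(B)^{-2}$ to each box in this sum, and then remove $j$ from $J$.

Each charge to $B$ is followed by a decrease of $c_J(B)$ by one. So the total charge to $B$ is at most $\sum_{i\ge1}i^{-2}<2$. Each removal distributes a charge greater than $\lambda$. Hence fewer than $2n/\lambda=s$ coordinates are removed. For the final set $J$, (B.1) holds at every $j\in J$.

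*Step 2.* Put $w(B)=\min_{j\in J}\ell_j(B)$. The definition of $R_J$ and the inequality $1-\ell\le\log(1/\ell)$ give
$$\prod_{j\in J}\ell_j(B)=w(B)e^{-R_J(B)},\qquad\sum_{j\in J}\{1-\ell_j(B)\}\le1+R_J(B).\tag{B.2}$$

Fix $r\ge0$ and put $t=r+2$. Fix also a value $x$ of the coordinates outside $J$. Let $\mathcal F$ consist of the boxes with $r\le R_J(B)<r+1$ whose projection on those coordinates contains $x$.

By (B.2), each $B\in\mathcal F$ satisfies $\sum_{j\in J}\{1-\ell_j(B)\}\le t$, and hence $c_J(B)\le2t$. By (B.1), at most $4\lambda t^2$ members of $\mathcal F$ are short at any given $j\in J$.

Two distinct members of $\mathcal F$ are disjoint, and their sides outside $J$ intersect. So they have disjoint sides at some $j\in J$, and at least one of these two sides is short. Write $B\to B'$ if, for some $j\in J$, the side $B_j$ is short and disjoint from $B'_j$. Every pair in $\mathcal F$ is then joined by an arrow in at least one direction.

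If $j$ witnesses $B\to B'$, then $w(B)\le\ell_j(B)\le1-\ell_j(B')$. Therefore, for each $B'\in\mathcal F$,
$$\sum_{B\in\mathcal F:\,B\to B'}w(B)\le4\lambda t^2\sum_{j\in J}\{1-\ell_j(B')\}\le4\lambda t^3 .$$
With $W=\sum_{B\in\mathcal F}w(B)$, it follows that
$$W^2\le\sum_{B\in\mathcal F}w(B)^2+2\sum_{B\to B'}w(B)w(B')\le(1+8\lambda t^3)W .$$
Thus $W\le1+8\lambda t^3$. By (B.2), the sections at $x$ of the boxes in $\mathcal F$ have total measure at most $We^{-r}$. Integrating over $x$ gives
$$\sum_{B:\ r\le R_J(B)<r+1}P(B)\le\{1+8\lambda(r+2)^3\}e^{-r}.$$
Summing this bound over $r,r+1,\dots$ proves (2).

Finally, the left side of (2) is at most $\min\{1,\,C_\eta(n/s)e^{-r/(1+\eta)}\}$. Integrating over $r\ge0$ proves (3). □

## C Proof of Theorem 2

*Part (i).* For each $j$, choose a half-line $A_j$ with $P_j(A_j)\le1/p$ for which the ratio defining $V_j$ is at least $3V_j/4$. Use the $p$ boxes $\{z_j\in A_j,\ z_i\notin A_i\text{ for }i<j\}$ and the remaining box. The $j$th box alone gives
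$$I_j\ge(1-1/p)^{p-1}\cdot\frac{3V_j}4\ge\frac{V_j}4 .$$

*Part (ii).* Let $A\subset\mathbb R$ have probability $\ell>0$ and conditional mean $\mu$ under $P_j$. We claim that
$$\mu^2\le V_j\max(p,1/\ell).$$
For $\ell\le1/p$, this is the definition of $V_j$. For $\ell>1/p$, either the top or the bottom part of $A$ of probability $1/p$ has absolute conditional mean at least $|\mu|$, and the claim follows.

If $1/2<\ell<1$, apply the claim to the complement of $A$, whose conditional mean is $-\ell\mu/(1-\ell)$. This gives $\mu^2\le4(1-\ell)pV_j$. If $\ell=1$, then $\mu=0$. So in all cases
$$\mu^2\le4(1-\ell)(p+1/\ell)V_j .$$

Take $J$ from Theorem 1 with $s=\epsilon p/2$. By (B.2), $P(B)/w(B)\le e^{-R_J(B)}$. Using (B.2), (3) and $(1+r)e^{-r}\le1$, we get
$$\begin{aligned}\sum_{j\in J}\frac{I_j}{V_j}&\le4\sum_BP(B)\{1+R_J(B)\}\Big\{p+\frac1{w(B)}\Big\}\\&\le4p\sum_BP(B)\{1+R_J(B)\}+4n\\&\le Cp\{K+\log(1/\epsilon)\}.\end{aligned}$$
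By Markov's inequality, at most $\epsilon p/2$ indices in $J$ violate the asserted bound. Fewer than $\epsilon p/2$ indices lie outside $J$.

*Part (iii).* The first claim follows from (i), from (ii) with $\epsilon=1/2$, and from the fact that $\mathbf M$ is diagonal.

For the second claim, consider Algorithm 1 with $d=0$. Put $i=p-j+1$. The half-line $A_j$ has probability $1/(i+1)\le2/(i+2)$, so $I_j\ge\tau_i^2/(p+1)$. Lemma A.3 gives $G\ge(1-o(1))Q(1/p)^2$.

Conversely, take any $\mathcal P\in\mathfrak B_n$, fix $\eta\in(0,1)$, and take $J$ from Theorem 1 with $s=\eta p$. Let $j^*(B)\in J$ index a shortest side of $B$ in $J$. By Jensen's inequality,
$$\sum_BP(B)\,m_{j^*(B)}(B)^2\le\mathrm E\|Z\|_\infty^2 .\tag{C.1}$$

A set of probability $\ell$ and conditional mean $\mu$ satisfies both $\mu^4\le\mathrm Ez^4/\ell$ and $\mu^2\le(1-\ell)/\ell$. Hence $\mu^2\le C(1-\ell)\ell^{-1/2}$. Every $j\in J\setminus\{j^*(B)\}$ has $\ell_j(B)\ge e^{-R_J(B)}$, so
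$$\sum_{j\in J\setminus\{j^*(B)\}}m_j(B)^2\le CR_J(B)e^{R_J(B)/2}.$$
By (2), the average of the right side with weights $P(B)$ is at most a constant $C_{K,\eta}$. Thus
$$\sum_{j\in J}I_j\le\mathrm E\|Z\|_\infty^2+C_{K,\eta}.$$
Now use (1), Lemma A.3 and $Q(1/p)\to\infty$, and let $\eta\downarrow0$. □

## D Proofs of Theorem 3 and Corollary 1

We first prove matching bounds for the population quantities, and then transfer them to the sample.

**Proposition D.1.** *Suppose Assumptions 1 and 2 hold, $n\ge p$ and $\eta\in(0,1)$. For every $\mathcal P\in\mathfrak B_n$ there is a set $J$ with $|J|\ge(1-\eta)p$ and*
$$\sum_{j\in J}I_j\le\mathrm E\|Z\|_\infty^2+(1+\eta)^2\rho\log(n/p)+C_\eta .$$

*Proof.* Take $J$ from Theorem 1 with $s=\eta p$, and define $j^*(B)$ as in Appendix C. The shortest sides contribute at most $\mathrm E\|Z\|_\infty^2$, by (C.1).

Fix $j\in J$ and the values of all other coordinates. The boxes that meet the resulting line partition it into their $j$th sides. Apply Lemma A.2 to the sides of those boxes that have positive probability and $j^*(B)\ne j$. Then integrate over the other coordinates. The integral of the uncovered probability $f$ equals the total probability of the boxes with $j^*(B)=j$. We obtain
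$$\sum_{B:\,j^*(B)\ne j}P(B)m_j(B)^2\le(1+\eta)\rho\sum_{B:\,j^*(B)\ne j}P(B)\log\frac1{\ell_j(B)}+C_\eta\sum_{B:\,j^*(B)=j}P(B).$$
The sum of the right side over $j\in J$ equals
$$(1+\eta)\rho\sum_BP(B)R_J(B)+C_\eta .$$
Apply (3) with $n/s=n/(\eta p)$. □

**Proposition D.2.** *Suppose Assumptions 1 and 2 hold, $p\to\infty$, $n\ge p+1$ and $\log n=o(\sqrt p)$. For each fixed $\eta\in(0,1)$, Algorithm 1 with suitable inputs satisfies $\min_jI_j\ge c/p$ and*
$$G\ge(1-o(1))\{Q(1/p)^2+L\},\qquad\text{where }L\ge\max\{0,\ (1-\eta)^3\rho\log(n/p)-C_\eta\}.$$
*In particular, $G\ge c\Gamma_n$ for large $p$.*

*Proof.* Fix $\mathcal A$ with $v(\mathcal A)\ge(1-\eta)\rho\,h(\mathcal A)>0$. Let $\ell(x)$ be the probability of the member of $\mathcal A$ that contains $x$. Put
$$d=\lfloor(1-\eta)\log q/h(\mathcal A)\rfloor .$$
By the law of large numbers, there is $q_0$ such that for $q\ge q_0$,
$$\Pr\Big\{\sum_{i=1}^d\log\frac1{\ell(z_i)}\le\log(q\ell_*)\Big\}\ge1-\eta.\tag{D.1}$$
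If $q<q_0$, take $d=0$ instead. In both cases $L=(1-\eta)\,d\,v(\mathcal A)$ satisfies the stated lower bound.

The pieces of $D_j$ all have $j$th side $A_j$. They contribute at least $\tau_{p-j+1}^2/(p+1)$ to $I_j$, which proves $\min_jI_j\ge c/p$.

Now let $j>d$. By (D.1), in each of $D_{j-d},\dots,D_{j-1}$ at least a fraction $1-\eta$ of the probability is cut along coordinate $j$. This coordinate is unrestricted before that cut and is not cut again. Therefore
$$I_j\ge\frac{\tau_{p-j+1}^2+L}{p+1}\qquad\text{for }j>d.$$
By Lemma A.3,
$$\operatorname{tr}(\mathbf M^{-1})=\sum_j\frac1{I_j}\le Cdp+\frac{(1+o(1))p^2}{Q(1/p)^2+L}.$$
The first term is negligible, because $d\{Q(1/p)^2+L\}=O(\log^2n)=o(p)$. □

*Proof of Theorem 3.* By Lemma A.4, with probability tending to $1$,
$$\sup_{\mathcal P\in\mathfrak B_n}\|\hat{\mathbf S}-\mathbf S\|_F^2\le Cnp\log^2N/N=o(1/p).\tag{D.2}$$
We work on this event.

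For the lower bound, take any $\mathcal P\in\mathfrak B_n$ and its set $J$ from Proposition D.1. Let $\hat I_j$ be the squared norm of the row of $\hat{\mathbf S}$ that corresponds to $z_j$. By (D.2),
$$\Big(\sum_{j\in J}\hat I_j\Big)^{1/2}\le\Big(\sum_{j\in J}I_j\Big)^{1/2}+o(1).$$
Apply the argument of (1) to $\hat{\mathbf S}\hat{\mathbf S}^\top$, and use (A.1) and Lemma A.3. Uniformly over $\mathfrak B_n$, we get
$$\mathrm{MSE}(\mathcal P)\ge\frac{\sigma_\varepsilon^2}{N}\cdot\frac{(1-o(1))(1-\eta)^2p^2}{(1+\eta)^2\Gamma_n+C_\eta}.\tag{D.3}$$

For the upper bound, consider any partition in $\mathfrak B_n$ with $\min_jI_j\ge c/p$. All $p+1$ singular values of $\mathbf S$ are then at least $\sqrt{c/p}$. By Weyl's inequality and (D.2), those of $\hat{\mathbf S}$ agree with them up to a uniform factor $1+o(1)$. Since $G\le p$, (A.1) gives
$$\mathrm{MSE}(\mathcal P)=(1+o(1))\frac{\sigma_\varepsilon^2p^2}{NG(\mathcal P)}.\tag{D.4}$$
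Apply (D.4) to the partition in Proposition D.2 and combine it with (D.3). If $\Gamma_n\to\infty$, let $\eta\downarrow0$. If $\Gamma_n$ is bounded, take $\eta=1/2$. □

*Proof of Corollary 1.* Each box of $\mathcal P_{\rm A}$ has empirical probability $1/(2p)$. By (A.2), with probability tending to $1$, all its boxes have true probability $(1+o(1))/(2p)$.

Put $i=p-j+1$. The region that remains before step $j$ is a union of $2i$ of these boxes, and it places no restriction on $z_j$. So each of the two half-lines chosen at step $j$ has probability $(1+o(1))/(2i)\le2/(i+2)$.

By symmetry of $F$, both half-lines have absolute conditional mean at least $\tau_i$. Hence $I_j\ge(1-o(1))\tau_i^2/p$ uniformly in $j$. Lemma A.3 and (D.4) give
$$\mathrm{MSE}(\mathcal P_{\rm A})\le(1+o_P(1))\frac{\sigma_\varepsilon^2p^2}{NQ(1/p)^2}.$$
Since $\Gamma_n=Q(1/p)^2+O(1)$ and $\mathcal P_{\rm A}\in\mathfrak B_n$, both claims follow from Theorem 3. □

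## E Proof of Theorem 4

### E.1 Upper bound on the gain

Let $|z|\le b$ almost surely. We may assume that every node of the tree has positive probability. Let $Y$ be the leaf containing $Z$, and write $H$ for Shannon entropy.

We first reduce to the Boolean cube by a two-point symmetrization, as in Steinke and Zakynthinou [2020]. Fix a set $J$ of coordinates. For $j\in J$, draw independent copies $z_j^+,z_j^-$ and an independent uniform sign $\xi_j$. Set $z_j=z_j^{\xi_j}$ and $z_j'=z_j^{-\xi_j}$. Let $\mathcal D$ be generated by all the pairs $(z_j^+,z_j^-)$ and by the coordinates outside $J$.

The variable $z_j'$ has mean zero and is independent of $Z$. Therefore
$$\mathrm E(z_j\mid Y)=\mathrm E\{\xi_j(z_j^+-z_j^-)\mid Y\}.$$
Jensen's inequality gives $I_j\le4b^2\,\mathrm E\{\mathrm E(\xi_j\mid Y,\mathcal D)^2\}$. Given $\mathcal D$, the leaf $Y$ is a function of the signs. The proof of Lemma A.1 applies to the signs with $\kappa=1$, so
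$$\sum_{j\in J}I_j\le8b^2H(Y\mid\mathcal D).\tag{E.1}$$
Taking $J=\{1,\dots,p\}$ in (1) and (E.1) gives
$$G\le8b^2\log n.\tag{E.2}$$

We now choose $J$ more carefully. Put $\theta=2k/p$. Call an internal node *heavy* if both its children have probability greater than $\theta$. The heavy nodes are the branching nodes of the subtree formed by the nodes of probability greater than $\theta$. The leaves of this subtree are disjoint events, so there are fewer than $1/\theta$ heavy nodes. Let $J$ be the set of coordinates used at no heavy node. Then $|J|\ge p/2$.

At every other internal node, mark one child of probability at most $\theta$. Truncate each path at its first marked node, and let $Y_0$ be the leaf of the truncated tree that contains $Z$. A truncated leaf $B$ is either marked or an original leaf. If $n_B$ is the number of original leaves in $B$, then
$$H(Y\mid Y_0)\le\sum_BP(B)\log n_B\le\log\sum_BP(B)n_B\le\log(1+\theta n).\tag{E.3}$$

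Suppose that replacing $z_j$ by $z_j'$ changes $Y_0$, where $j\in J$. The two paths then separate at a node that uses coordinate $j$. This node is not heavy, so one of the two points lies in its marked child, which is a truncated leaf. Both points have law $P$, the marked truncated leaves are disjoint, and each node uses at most $k$ coordinates. Hence
$$\sum_{j\in J}\Pr(\text{flipping }\xi_j\text{ changes }Y_0)\le2k .$$

The edge-isoperimetric inequality [Harper, 1964, Hart, 1976] states that a uniform point of a subset of the cube with density $\alpha$ has on average at least $\log_2(1/\alpha)$ neighbours outside the subset. Applying it to the level sets of $Y_0$ given $\mathcal D$ yields
$$H(Y_0\mid\mathcal D)\le2k\log2 .$$
Also $H(Y\mid\mathcal D)\le H(Y_0\mid\mathcal D)+H(Y\mid Y_0)$. So (1), (E.1) and (E.3) give
$$G\le32b^2\{2k\log2+\log(1+2kn/p)\}\le C\{k+\log(n/p)\}.$$
Together with (E.2), this proves the upper bound.

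### E.2 Constructions

A bounded law satisfies Assumption 2, and the output of Algorithm 1 belongs to $\mathfrak T_{n,1}$. So Proposition D.2 gives a gain of at least $c\log(n/p)$. It remains to obtain a gain of at least $c\min(k,\log p)$ with $2p+1$ leaves.

Let $k'$ be the largest power of two not exceeding $\min(k,\log_2p)$. Divide the coordinates into blocks of size $k'$ and fewer than $k'$ singletons. For a block of size $t$, put $u=(2p)^{-1/t}\le1/2$ and take a Hadamard matrix of order $t$.

To each of the $2t$ sign vectors $\pm a$, where $a$ is a row of this matrix, associate the following event. Every coordinate in the block lies in its upper tail of probability $u$ if its sign is $+1$, and in its lower tail of probability $u$ if its sign is $-1$. Each event has probability $1/(2p)$ and involves at most $k$ coordinates. The events of one block are disjoint.

Test these $2p$ events block by block, and stop at the first one that occurs. This is a tree with $2p+1$ leaves. For large $p$, each block is reached with probability at least
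$$\prod_{\text{blocks}}(1-t/p)\ge1/4,$$
because $1-x\ge4^{-x}$ on $[0,1/2]$. So each of the first $2p$ leaves has probability at least $1/(8p)$.

Let $m_+$ and $m_-$ be the conditional means of the leaves for $a$ and $-a$. They agree outside the block. Inside it they differ by $\Delta_ua$, where $\Delta_u$ is the difference between the upper and lower tail means. We have $\Delta_u\ge\Delta_{1/2}>0$. Moreover,
$$m_+m_+^\top+m_-m_-^\top\succeq\tfrac12(m_+-m_-)(m_+-m_-)^\top,\qquad\sum_aaa^\top=t\,\mathbf I_t .$$
Thus $\mathbf M$ dominates the diagonal matrix whose entries on a block of size $t$ equal $\Delta_{1/2}^2t/(16p)$. It follows that
$$\operatorname{tr}(\mathbf M^{-1})\le\frac{16p}{\Delta_{1/2}^2}\Big(\frac p{k'}+k'\Big)\le\frac{Cp^2}{k'} .$$
Hence $G\ge ck'\ge c\min(k,\log p)$. □
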